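# A Tree-Width Dichotomy for Loading Threshold Networks of First-Layer Fan-in at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify feed-forward networks of linear threshold nodes by the difficulty of fitting them exactly to data. The setting is Judd's loading problem, with rational stimuli and with "don't cares" in the responses. Depth, wiring and the number of outputs are arbitrary, subject to two conditions: a node that reads the input reads no other node, and it reads at least two input coordinates.

Join two first-layer weights when they belong to different nodes that influence a common output, and let $\omega$ be the tree-width of the resulting graph. For a recursively enumerable family of such networks, parameterized by network size, loading is fixed-parameter tractable if $\omega$ is bounded and W[1]-hard otherwise. The criterion does not extend to first-layer nodes with a single input.

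## 1 Introduction

To load a network is to find weights with which it reproduces a list of examples. Judd [Jud88] proved the problem NP-complete, and ended by calling for a theory that would identify the network designs for which it is tractable. We give such a theory for threshold networks with rational stimuli, under the two conditions above.

Any fixed threshold network can be loaded in polynomial time by exhaustive search, but the degree of the polynomial grows with the number of first-layer weights. We ask which designs can be scaled up while the degree stays bounded.

Two methods are known to help. Linear programming handles one node with many inputs, and dynamic programming handles many small nodes that interact in a tree-like way. We define one number, $\omega$, that measures the reach of the two methods combined. We then show that, unless $\mathrm{FPT}=\mathrm{W}[1]$, no other method makes any further recursively enumerable family tractable.

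The main work is in the hardness proof, where we do not get to choose the network. All first-layer nodes may read the same two numbers, and the layers above them may be an arbitrary trainable circuit. We show that every such network with large $\omega$ can be made to solve a hard flow problem through small movements of its first-layer hyperplanes.

## 2 Relationship to Judd's Work

Judd introduced the support cone interaction (SCI) graph, which joins two outputs when some node influences both. For shallow networks with binary stimuli, he showed that loading is polynomial when this graph comes with a tree-decomposition of logarithmic width. He also showed that it is NP-complete when polynomial tree-width is allowed.

The second result says that some networks of large tree-width are hard. It does not decide the status of a given family, and the SCI graph cannot do so. One perceptron feeding many outputs has a complete SCI graph, yet is tractable in our sense. The hard three-node networks of Blum and Rivest [BR88] have an SCI graph with one vertex.

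Later hardness results also concern particular designs:

- Šíma [Sim94] treated deep triangular networks.
- Megiddo [Meg88] treated separation by hyperplanes. Separation by two hyperplanes is W[1]-hard in the dimension [GKRW09], and separation by $k$ lines in the plane is W[1]-hard in $k$ [BGL17].
- Froese and Hertrich [FH23] treated fully connected threshold networks with one hidden layer. They proved NP-hardness in dimension two, and W[1]-hardness in the dimension with two hidden nodes.

On the positive side, Khalife, Cheng and Basu [KCB21] gave the exhaustive algorithm for fixed threshold networks of any depth. Brand, Ganian and Rocton [BGR23] found tractable classes of linear and ReLU networks.

The model for our theorem is the tree-width dichotomy for constraint satisfaction [GSS01, Gro07], from which we also take the grid encoding of cliques. In that setting the reduction may write down any constraint it likes. Here it may only supply labelled points, and the learner decides what each node does with them. Forcing hyperplanes into place with closely spaced points is a familiar device [Meg88, FH23], as is the hardness of flows with restricted values [BCW22]. We prove the versions we need.

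## 3 A Formalization of Loading

### 3.1 The Learning Protocol

An *item* consists of a stimulus in $\mathbb Q^s$ and a response, which assigns $0$, $1$ or $*$ (don't care) to each output. A *task* is a list of $m$ items, of total bit length $L$.

### 3.2 Network Architecture

An *architecture* $A$ is a directed acyclic graph. Its sources are the *input posts* $1,\dots,s$, and its other vertices are *nodes*, some of which are designated *outputs*. The *support cone* of an output is the set of nodes with a path to it, including itself. We assume that every node lies in some cone.

Throughout the paper every node is of one of two kinds:

- a *sensor*, whose predecessors are all input posts;
- a *gate*, whose predecessors are all nodes.

This covers all layered networks, and edges between nodes may skip layers. Sensor $v$ reads a set $I_v$ of posts and has *fan-in* $d_v=|I_v|$. We write $U_o$ for the set of sensors in the cone of output $o$.

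### 3.3 Node Functions

A node takes the value 1, or *fires*, when an affine function of its predecessors is positive. Otherwise it takes the value 0. A *configuration* chooses this function for every node.

A gate can ignore any of its inputs. It can also compute any decision list, by using rapidly decreasing weights. In particular it can compute an AND or an OR of literals.

### 3.4 The Computational Problem

**Instance:** An architecture $A$ from a family $\mathcal A$, and a task.

**Question:** Does some configuration of $A$ produce every specified response bit?

The family is *fixed-parameter tractable* if this can be decided in time $f(|A|)\,L^{O(1)}$ for a computable $f$. Our hard problem is $k$-Clique, which is W[1]-complete with parameter $k$ [DF95].

## 4 Complexity Results

**Definition** Two distinct sensors are *neighbours* if they lie in a common support cone. This defines the *sensor graph* $G(A)$, in which $N(v)$ denotes the neighbourhood of $v$.

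**Definition** The *weight interaction graph* $\Gamma(A)$ has a vertex $(v,i)$ for each sensor $v$ and each $i\in I_v$. Vertices $(u,i)$ and $(v,j)$ are adjacent when $u$ and $v$ are neighbours. Let $\omega(A)$ be the tree-width of $\Gamma(A)$.

The weights of one sensor are not adjacent to each other. Thus a perceptron has $\omega=0$, while the three-node network on $d$ inputs has $\Gamma=K_{d,d}$ and $\omega=d$.

**Theorem 1** *Loading can be solved in time $f(|A|)\,m^{\omega(A)+1}L^{O(1)}$, where $f$ is computable.*

**Theorem 2** *For every $k$ there is a $w$ with the following property. Suppose that all sensors of $A$ have fan-in at least two and that $\omega(A)\ge w$. Then $k$-Clique on $n$-vertex graphs reduces to loading $A$ with $O(n^4)$ items of $O(\log n)$ bits each. The reduction takes time $O(n^5)$. The hidden constants depend only on $A$ and $k$.*

**Theorem 3** *Let $\mathcal A$ be a recursively enumerable family of architectures whose sensors have fan-in at least two. If $\omega$ is bounded on $\mathcal A$, then loading $\mathcal A$ is fixed-parameter tractable. Otherwise it is W[1]-hard with parameter $|A|$.*

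**Corollary** *Let $\mathcal A$ be as in Theorem 3, and assume $\mathrm{FPT}\ne\mathrm W[1]$.*

1. *If each network has one output, then $\mathcal A$ is fixed-parameter tractable exactly when $\sum_v d_v-\max_v d_v$ is bounded, whatever lies above the first layer.*
2. *If depth, fan-in and the fan-out of nodes are bounded, then $\mathcal A$ can be loaded in polynomial time exactly when its SCI graphs have bounded tree-width.*

The fan-in condition is needed. Given any graph, take a one-input sensor for each vertex and a two-input output gate for each edge. Then $\omega$ is the tree-width of the graph. Guess the gate functions, and guess whether each sensor is nondecreasing or nonincreasing. What remains is a 2-SAT problem in the values of the sensors on the items. So this family is fixed-parameter tractable although $\omega$ is unbounded.

The proofs use two facts about tree-width, which we write $\mathrm{tw}$.

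**(T1)** For every planar graph $P$ of maximum degree three, every graph of sufficiently large tree-width contains a subdivision of $P$ [RS86]. In particular, a graph of large tree-width has a subgraph of maximum degree three and large tree-width.

**(T2)** If disjoint sets of at most $j$ vertices are each identified to a single vertex, then $\mathrm{tw}+1$ falls by a factor of at most $j$. To see this, undo the identifications in every bag.

### 4.1 The Algorithm

*Proof of Theorem 1.* Try every assignment of Boolean threshold functions to the gates. Their number depends only on $A$, so fix one.

A *behaviour* of sensor $v$ is the vector of its values on the $m$ stimuli. There are $O(m^{d_v})$ behaviours [Cov65]. They can be listed by adding one stimulus at a time and testing each extension by linear programming.

Take a tree-decomposition of $\Gamma(A)$ of width $\omega$. Let $T_{v,i}$ be the subtree of bags containing $(v,i)$, and let $T_v=\bigcap_i T_{v,i}$. Call $v$ *loose* if $T_v$ is empty. Recall that pairwise intersecting subtrees of a tree have a common vertex.

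If $v$ is loose, two of its subtrees are disjoint. Every $T_{u,j}$ with $u\in N(v)$ meets both, and therefore contains the path between them. Hence the $T_u$ with $u\in N(v)$ have a common vertex, and no neighbour of $v$ is loose. If $U_o$ has no loose sensor, then all $T_{u,j}$ with $u\in U_o$ intersect pairwise, so the $T_u$ with $u\in U_o$ have a common vertex.

Treat the behaviours of the sensors that are not loose as variables, under two kinds of constraint.

- For each output $o$ with no loose sensor, the behaviours on $U_o$ must give the specified responses at $o$.
- For each loose $v$, the behaviours on $N(v)$ must admit a behaviour of $v$ that gives the specified responses at all outputs above $v$. Each item permits both values of $v$, one of them, or neither, so this is a linear programming test.

These constraints are satisfiable exactly when the task can be loaded with the chosen gates. The subtrees $T_v$ form a tree-decomposition in which each constraint lies within a bag, and each bag has total fan-in at most $\omega+1$. Dynamic programming over tables of size $O(m^{\omega+1})$ finishes the proof. □

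### 4.2 Restricted Circulations

Let $F$ be a graph with arbitrarily oriented edges. An instance of the *circulation problem* on $F$ gives each edge $e$ a list $\Phi_e$ of integers. It asks for values $\varphi(e)\in\Phi_e$ with zero net outflow at every vertex.

**Lemma 1** *If $\mathrm{tw}(F)$ is large enough in terms of $k$, then $k$-Clique on $n$ vertices reduces to the circulation problem on $F$. Each list has at most $n^4$ entries, of absolute value at most $2n^6$.*

*Proof.* By (T1), $F$ contains a subdivided $k\times k$ rhombus of the hexagonal tiling. Its hexagons are cycles $C_{ij}$, and $C_{ij}$ shares edges with $C_{i+1,j}$ and $C_{i,j+1}$. Each edge is on at most two cycles. Orient the cycles, and give them colours $\kappa(C)\in\{0,1,2\}$ so that cycles sharing a vertex have different colours.

The variable of $C_{ij}$ ranges over pairs $(a,b)$ of vertices of the given graph, with $a=b$ if $i=j$ and $ab$ an edge otherwise. Require $C_{ij}$ to agree with $C_{i,j+1}$ in the first coordinate and with $C_{i+1,j}$ in the second. These requirements can be met exactly when there is a $k$-clique.

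Number the pairs $1,\dots,n^2$. Let $\Phi_e$ consist of the sums
$$\sum_{C\ni e}\pm\, x_C\, n^{2\kappa(C)},$$
where the sign records whether $C$ traverses $e$ forwards. Here the $x_C$ range over permitted values that meet the requirement, if any, between the cycles through $e$. An edge on no cycle gets $\{0\}$. A clique clearly gives a circulation.

Conversely, take a circulation and fix one such representation on each edge. Conservation at a vertex says that $\sum_C\delta_C\,n^{2\kappa(C)}=0$, where $\delta_C$ is the change in $x_C$ as $C$ passes through the vertex. The colours are distinct and $|\delta_C|<n^2$, so every $\delta_C$ is zero. Each cycle therefore has a single value, and these values meet all requirements. □

### 4.3 From Circulations to Tasks

From now on all sensors have fan-in at least two, and all points and coefficients that we choose are rational. Consider a configuration in which sensor $v$ fires when $f_v(x)>0$. Here $f_v$ is a nonconstant affine function of the posts $I_v$, with zero set $H_v\subset\mathbb R^s$.

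**Definition** A point is *exposed* for $v$ if it lies on $H_v$ and on no other $H_u$, and flipping the value of $v$ there changes some output. The configuration is a *scene* if every sensor has an exposed point.

Exposed points form a relatively open subset of $H_v$. The hyperplanes of a scene are distinct.

**Definition** A *corner* is a point $q$ on exactly two hyperplanes $H_u,H_v$, together with an output that has the following property. When the other sensors keep their values at $q$, one of the four value pairs of $(u,v)$ gives a different output from the other three. This is the *odd pair*. The *sign* of $u$ at the corner is $+1$ if $u$ fires in the odd pair and $-1$ otherwise, and likewise for $v$.

**Definition** Let $F$ have maximum degree at most three. Suppose we are given a scene and the following data.

- Each vertex of $F$ is assigned to a sensor, and each edge to a corner between the sensors of its endpoints. Each end of an edge thus has a point $q$ and a sign $\sigma$.
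- Each end has a weight $\lambda>0$. Its *reading* of an affine function $g$ on $\mathbb R^s$ is $\lambda\sigma g(q)$.
- Each sensor $v$ has a *pin set* $P_v$. This is either empty or the affine hull of finitely many points of $H_v$, one of them exposed.

The scene *carries* $F$ if the following hold for every sensor $v$.

**(a)** If an affine $g$ vanishes on $P_v$, then its readings sum to zero at each vertex assigned to $v$.

**(b)** Any numbers placed on the ends at $v$ that sum to zero at each vertex are the readings of some affine $g$ that vanishes on $P_v$ and depends only on $I_v$.

We say that $A$ carries $F$ if it has such a scene, possibly after discarding some outputs and all nodes outside the remaining cones. Discarded outputs will always receive $*$.

**Lemma 2** *Suppose $A$ carries $F$. Then the circulation problem on $F$, with entries of absolute value at most $B\ge2$, reduces to loading $A$ with $O(1+\sum_e|\Phi_e|)$ items of $O(\log B)$ bits each.*

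*Proof.* We may assume that no list is empty. Let $K$ be the number of remaining sensors, and measure affine functions by their largest coefficient in absolute value. Put
$$\gamma=c/B^2,\qquad \eta=C\gamma B,\qquad M=C'B.$$
The constants depend only on the scene. We choose $C$ large, then $C'$ large, then $c$ small.

Fix vectors $\nu_v$ with $f_v(x+\nu_v)=f_v(x)+1$. A *pair of width $\varepsilon$* at an exposed point $p$ of $v$ consists of the stimuli $p\pm\varepsilon\nu_v$. At an output that exposes $p$, they are labelled with the two different values that the scene takes on the two sides of $H_v$ near $p$.

The task has three parts, and each item specifies one response bit.

1. *Frame.* For each $v$, fix $Ks$ exposed points, any $s$ of which are affinely independent. Put a pair of width $\eta$ at each.
2. *Pins.* For each nonempty $P_v$, fix finitely many exposed points whose affine hull is $P_v$. Put a pair of width $\gamma^2$ at each.
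3. *Tests.* Let edge $e$ have corner $q$. Let its tail have sensor $u$, sign $\sigma$, weight $\lambda$ and reading $\rho$, and let its head have $v,\sigma',\lambda',\rho'$. Fix a reference point near $q$ with $\sigma f_u>0$ and $\sigma'f_v>0$, and label it with the output of the odd pair. Write $\Phi_e=\{b_1<\dots<b_l\}$, and put $b_0=-M-1$ and $b_{l+1}=M+1$. For each $i=0,\dots,l$, give the opposite label to a point $x$ within $O(\gamma M)$ of $q$ such that
$$\lambda\sigma f_u(x)=-\gamma\left(b_i+\tfrac1{10}\right),\qquad \lambda'\sigma' f_v(x)=-\gamma\left(-b_{i+1}+\tfrac1{10}\right).$$

For $g$ of size $O(B)$, such a test point satisfies
$$\frac{\lambda\sigma\,(f_u+\gamma g)(x)}{\gamma}=\rho(g)-b_i-\tfrac1{10}+O(\gamma B^2).\tag{1}$$
The same holds at the head, with $\rho'$ and $-b_{i+1}$ in place of $\rho$ and $b_i$. For small $c$ the error is less than $1/10$ in absolute value.

For small $c$ we also have the following stability. If $f_w$ is nonzero at one of the finitely many fixed points (exposed points, corners and reference points), then every function within $O(\gamma B)$ of $f_w$ has that same strict sign on all stimuli placed at or around the point.

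*A circulation gives a loading.* By (b), choose $g_v$ with reading $\varphi(e)$ at each tail and $-\varphi(e)$ at each head. The choice can be made linear in $\varphi$, so $g_v$ has size $O(B)$. Keep the gates, and replace each $f_v$ by $f_v+\gamma g_v$.

The frame is correct because $C$ is large. The pins are correct because $g_v$ vanishes on $P_v$ and $\gamma B$ is small. The reference points are correct by stability. For each $i$, either $\varphi(e)\le b_i$ or $-\varphi(e)\le-b_{i+1}$. By (1), every test point avoids the odd pair and so is correct.

*A loading gives a circulation.* Each pair is separated by some sensor. So for each $v$, one sensor separates $s$ of the frame pairs of $v$. Divide its affine function by its slope along $\nu_v$, which is nonzero, and call the result $h_v$. Then $h_v-f_v$ has zero slope along $\nu_v$, and has absolute value at most $\eta$ at $s$ affinely independent points of $H_v$. Hence
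$$h_v=f_v+\gamma g_v,\qquad g_v\text{ of size }O(CB).$$
Choose $C'$ so that all readings of such functions lie in $[-M,M]$.

No two of the $f_v$ are proportional, so for small $c$ one sensor cannot serve two different $v$. There are only $K$ sensors. Therefore *the affine function of every sensor is a nonzero multiple of some $h_v$*. In particular, two stimuli get the same outputs if each $h_v$ has the same strict sign on both.

By stability, only $h_v$ can separate a pin pair of $v$. So $|g_v|\le\gamma$ at the chosen points of $P_v$. By (a), the sum of the readings at a vertex is a fixed linear combination of these values. For small $c$, its absolute value is at most $1/5$.

Each test point has a different label from its reference point, so $\sigma h_u\le0$ or $\sigma'h_v\le0$ there. By (1), for each $i=0,\dots,l$,
$$\rho(g_u)<b_i+\tfrac15\quad\text{or}\quad\rho'(g_v)<-b_{i+1}+\tfrac15 .$$
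The bound $M$ shows that the first alternative fails for $i=0$ and holds for $i=l$. Take the least $i$ for which it holds, and set $\varphi(e)=b_i$. The second alternative holds for $i-1$, so
$$\rho(g_u)<\varphi(e)+\tfrac15,\qquad \rho'(g_v)<-\varphi(e)+\tfrac15 .$$
The net outflow of $\varphi$ at each vertex is therefore at least $-\frac15-\frac35$. Being an integer, it is nonnegative. The net outflows sum to zero, so all of them vanish. □

It remains to find scenes. Let $\Sigma$ be the plane of stimuli $x_i=X+iY$, with coordinates $(X,Y)$. Choose two *base posts* in each $I_v$. They determine $X$ and $Y$, so every sensor can realize every affine function on $\Sigma$ using its base posts alone.

### 4.4 A Wide Sensor

Put
$$\mu(A)=\max_v\,\min\Big(d_v,\sum_{u\in N(v)}d_u\Big).$$

**Lemma 3** *Let $F_0$ have $t\ge1$ edges, maximum degree at most three and no isolated vertex. If $\mu(A)\ge t(3t+5)$, then $A$ carries the graph obtained by subdividing each edge of $F_0$ once.*

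*Proof.* Let $v$ attain $\mu(A)$. Either $v$ has $t$ distinct neighbours $u_1,\dots,u_t$, or it has a neighbour $u$ of fan-in at least $3t+5$. In the second case put $u_1=\dots=u_t=u$.

Choose distinct posts $y_0,y_1^\pm,\dots,y_t^\pm$ in $I_v$, avoiding the base posts of $v$ and of the $u_i$. In the second case also choose distinct $z_1,\dots,z_t\in I_u$, avoiding all these posts and base posts. Let $\mathbf 1_y$ be the unit vector of post $y$. For a non-base post $y$ of a sensor $w$, let $\psi_{w,y}$ be $x_y$ minus the linear combination of the base posts of $w$ that equals $x_y$ on $\Sigma$.

Let all gates compute OR. Put $f_v=\psi_{v,y_0}$, which vanishes on $\Sigma$. Every other $f_w$ uses only its base posts and is negative at the origin. It meets $\Sigma$ in a tangent to the unit circle at a point $p_w$, and these points are distinct. The origin is exposed for $v$. Points of $H_w$ near $p_w$ with $f_v<0$ are exposed for $w$. So this is a scene.

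Let $\tau_i$ be a direction of the tangent at $p_{u_i}$ in the first case, and $\mathbf 1_{z_i}$ in the second. For small $\varepsilon>0$, the points
$$q_i^\pm=p_{u_i}\pm\varepsilon\tau_i+\varepsilon\mathbf 1_{y_i^\pm}$$
are corners of $v$ and $u_i$, with both signs $-1$. Assign the vertices of $F_0$ to $v$. Assign the vertex subdividing edge $i$ to $u_i$, and the two halves of that edge to $q_i^\pm$. All weights are 1.

For each vertex of $F_0$, form the centroid of the corners of its edges. Let $P_v$ be the affine hull of these centroids and the origin. This gives (a) at $v$. The function $\sum a_i^\pm\psi_{v,y_i^\pm}$ vanishes at the origin and has value $\varepsilon a_i^\pm$ at $q_i^\pm$, which gives (b).

For a sensor $w$ among the $u_i$, let $P_w$ be the affine hull of the exposed point $p_w-\varepsilon\mathbf 1_{y_0}$ and the midpoints $(q_i^++q_i^-)/2$ with $u_i=w$. This gives (a). For (b) in the first case, use multiples of an affine function of the base posts that vanishes at $p_w$ and varies along the tangent. In the second case use $\sum a_i\psi_{u,z_i}$. □

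### 4.5 A Large Cone

In the remaining two constructions all chosen points lie in $\Sigma$, so each sensor is a line. Each sensor receives at most one vertex of $F$, whose ends lie at distinct points of the line. Conditions (a) and (b) then hold, for suitable weights, in either of two situations.

**(R3)** There are three ends, their signs alternate along the line, and the pin set is empty.

**(R2)** There are two ends, and the pin set is one exposed point. This point lies strictly between the ends if their signs agree, and strictly outside them if their signs differ.

For (R3), write the middle point as $\lambda q_1+(1-\lambda)q_3$ and use the weights $\lambda,1,1-\lambda$. For (R2), weight each end by the reciprocal of its distance from the pin.

**Lemma 4** *For every $t$, if some $|U_o|$ is large enough, then $A$ carries a graph of tree-width at least $t$.*

*Proof.* Keep only the output $o$.

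*The gates.* Choose one outgoing edge for each node other than $o$, and repeatedly drop gates with no chosen incoming edge. This leaves a tree with root $o$ and leaves $U_o$. All other edges into gates get weight zero.

Walk from the root to a leaf, always entering a subtree with the most leaves. A step that passes $j$ side subtrees divides the number of leaves by at most $j+1\le2^j$. So there are at least $\log_2|U_o|$ side subtrees. Count the final leaf as one more. Let each compute OR, and put decision lists on the walk. The root can then return any prescribed bit for the first side subtree that fires, and a prescribed default if none does.

Now group consecutive side subtrees. For any $J$, if $|U_o|$ is large enough, we obtain a partition of $U_o$ into groups $Z_0,\dots,Z_{3J}$ of at least $J+2$ sensors each. A sensor in $Z_\ell$ has *colour* $\ell\bmod2$. The output is the colour of the first group with a firing sensor, and is $(3J+1)\bmod 2$ if there is none.

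*The lines.* The *scale* with centre $a$ and height $h$ is a sensor whose function on $\Sigma$ is
$$h-(X-a)^2-(Y-X^2).$$
This function is affine. In the coordinates $(X,\,Y-X^2)$ the sensor fires below a parabolic arch, and we overlap the arches like the scales of a fish.

Fix $\theta\in(0,1)$. For integers $i,j\ge0$ with $i+j\le J$, scale $(i,j)$ has centre $i-j$, *row* $i+j$ and height $\theta(i+j)$. It is a *parent* of its two *children* $(i+1,j)$ and $(i,j+1)$. Its *cover* is $(i+1,j+1)$. Let
$$\Lambda=\{(i,j): 4\mid j,\ i\equiv j/2 \pmod 6\}.$$
A scale is *reversed* if it lies in the lattice $\Lambda$ and its row is at most $J-2$. Take the scales of row $r$ from $Z_{3r}$, except that reversed ones come from $Z_{3r+1}$. Lower rows thus have priority, and colours alternate by row except at reversed scales.

Each $Z_\ell$ has sensors left over. Make them scales of height $\ell$ with distinct centres in $[a_0,a_0+\frac12]$. Take $a_0$ so large that these scales and the main pattern do not affect each other at the points considered here. At the top of the arch of such a scale, no other scale from groups $0,\dots,\ell$ fires, while the leftover scales of group $\ell+1$ do. For $\ell=3J$ the default takes their place. So all leftover sensors have exposed points near the tops of their arches.

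Put $\alpha=(1-\theta)/2$ and $\beta=(1+\theta)/2$. Consider the point on the line of a main scale $S$ at horizontal offset $\xi$ from its centre. Another scale, whose row is larger by $\Delta$ and whose centre is larger by $b\equiv\Delta\pmod2$, has there the value
$$\Delta\theta+2b\xi-b^2.\tag{2}$$
For $|\xi|<\beta$ this is negative for every other scale with $\Delta\le0$. Evaluating it for $\Delta=1,2$ gives the following table.

| Offset on $S$ | First other scale to fire |
|---|---|
| $\alpha<\lvert\xi\rvert<\beta$ (the two *flanks*) | the child on that side |
| $\lvert\xi\rvert\le\alpha$ (the *middle*) | the cover |

The point at offset $\pm\alpha$ lies on the line of the child on that side, at offset $\mp\beta$ from the child's centre. At $\xi=\alpha$, expression (2) equals $(\Delta-b)\theta+b-b^2$. This vanishes identically in $\theta$ only for $S$ and that child. The case $\xi=-\alpha$ is symmetric. So we can choose $\theta$ such that no third line passes through any of these points.

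Apart from finitely many points, a flank or middle is exposed whenever the scale in the table differs from $S$ in colour. A reversed scale therefore has an exposed middle. So does a scale in row $J$, by the choice of default. Every other scale has an unreversed child, and hence an exposed flank. We have a scene.

The table also identifies corners. If a child of $S$ and the cover of $S$ are both unreversed, they differ in colour, and the point where $S$ meets that child is a corner. The sign of $S$ there is $-1$. The sign of the child is $+1$, unless $S$ is reversed, in which case it is $-1$.

*The graph.* Let $Q$ be the union of the two straight lattice paths from $(0,0)$ to $(4,0)$ and from $(0,0)$ to $(0,8)$. Let $F_\infty$ be the union of the translates of $Q$ by $\Lambda$. The only coincidences among the points of $Q$ modulo $\Lambda$ are
$$(4,0)\equiv(0,4),\qquad(0,8)\equiv(2,0).$$
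Thus $F_\infty$ has maximum degree three, and each vertex of degree three is joined to two unreversed parents and one child. Contracting each translate of $Q$ without its two tips gives a square grid, with steps $(4,-4)$ and $(-2,8)$.

Choose a finite subgraph $F$ of $F_\infty$ in the positive quadrant, with minimum degree at least two and tree-width at least $t$. Take $J$ at least two more than its largest row. No child or cover of a point of $Q$ lies in $\Lambda$. Hence every edge of $F$ is a corner, and every unreversed vertex of $F$ has both flanks exposed. There are four kinds of vertex.

- A vertex of degree three has signs $+,-,+$ at offsets $-\beta,\pm\alpha,\beta$. It satisfies (R3).
- A reversed vertex has equal signs at $\pm\alpha$. A pin in the middle gives (R2).
- A vertex joined only to two parents has signs $+,+$ at $\pm\beta$. A pin on either flank gives (R2).
- A vertex joined to one parent and one child has one flank between its ends and the other outside them. One of the two flanks gives (R2).

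So the scene carries $F$. □

### 4.6 Many Small Cones

**Lemma 5** *For all $c$ and $t$, if every $|U_o|\le c$ and $\mathrm{tw}(G(A))$ is large enough, then $A$ carries a graph of tree-width at least $t$.*

*Proof.* In this proof, "large" means tending to infinity with $\mathrm{tw}(G(A))$ for fixed $c$. Keep only the outputs that are sinks, which does not change $G(A)$.

For a subgraph $D$ of the network, the bipartite *incidence graph* joins each sensor to the outputs it reaches in $D$. For the whole network it has large tree-width, because replacing each output in a bag by its at most $c$ sensors gives a tree-decomposition of $G(A)$.

*Separating the outputs.* Different outputs may share gates, which prevents us from choosing their functions independently. We first remove this sharing.

The *level* of a node in $D$ is the number of sensors that reach it. Levels do not decrease along paths. Suppose that the incidence graph of $D$ has large tree-width, and that every node with two or more outgoing edges has level at most $\ell$, where $\ell\ge2$. We delete edges so that the same holds with $\ell-1$. Initially $\ell=c$.

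For a set $U$ of $\ell$ sensors, let the *class* $Z_U$ consist of the nodes reached by exactly those sensors. A path meets at most one class, and does so in a contiguous segment. To each nonempty class we apply one of two operations.

- $\mathrm{In}(u)$, for a sensor $u\in U$. Each node of the class keeps one incoming edge, from a node that $u$ reaches. Its level drops below $\ell$, and $u$ still reaches every output that the class reached.
- $\mathrm{Out}(o)$, for an output $o$ that the class reaches. Each node of the class keeps one outgoing edge leading towards $o$ if it has one, and keeps no others. All of $U$ still reaches $o$.

Operations on different classes do not interfere, and paths that avoid all classes survive. Either operation gives the required bound on levels. We must choose between them so as to keep the tree-width large.

By (T1), take a subgraph $W$ of the incidence graph with maximum degree three and large tree-width. For each of its edges $uo$, choose a path from $u$ to $o$. If the path meets $Z_U$, replace the edge by $u\,\zeta_U\,o$, using one new vertex $\zeta_U$ per class. Call the result $W'$. It arises from a subdivision of $W$ by identifying sets of at most $3c$ vertices, so it has large tree-width by (T2). Sensors and outputs still have degree at most three in $W'$.

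Take a subgraph $W''$ of $W'$ with maximum degree three and large tree-width. In $W''$, each $\zeta_U$ has at most one output neighbour or at most one sensor neighbour. In the first case apply $\mathrm{Out}$ to that output. Otherwise apply $\mathrm{In}$ to that sensor. If the required neighbour does not exist in $W''$, use one from $W'$. Classes absent from $W'$ are treated arbitrarily.

Identify each $\zeta_U$ with the vertex chosen for it. This turns $W''$ into a subgraph of the new incidence graph. Each identified set has at most four vertices, so the tree-width is still large.

After at most $c-1$ rounds, no node of level two or more has two outgoing edges. The nodes of level two or more that reach a given output then form a tree, and the trees of different outputs are disjoint. Span the level-one nodes of each sensor by a tree directed away from it, and let them copy its value.

*The gates.* By (T1), the final incidence graph contains a subdivision $W$ of a large rhombus of hexagons, with vertices of degree three at distance at least ten from one another. Keep only the outputs in $W$. For each edge $uo$ of $W$, choose one path through the tree of $u$ and then the tree of $o$. Call the nodes on these paths *used*.

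An output of degree two can now compute any AND of literals of its two sensors. For an output of degree three, name its sensors $u,v,w$ so that the paths of $u$ and $v$ merge no later than that of $w$ joins them. It can compute
$$\pi_4\big(\pi_1(u)\wedge\pi_2(v)\big)\wedge\pi_3(w),\tag{3}$$
where each $\pi_i$ is the identity or negation. This is a decision list, so it is available even if all three paths merge at one gate. The choices for different outputs are independent.

*The graph.* Let $F$ have the sensors of $W$ as vertices. An output of degree two contributes the edge between its sensors, and an output of degree three contributes $uv$ and $uw$. All degrees in $F$ are two or three. Vertices of degree three are at distance at least four, and $F$ has large tree-width by (T2).

Give the used sensors lines that cross pairwise, with no three concurrent. Assign each edge of $F$ to the crossing of its two lines. At an output of degree two this is a corner, and we may choose both signs freely. In (3), choose $\pi_3(w)$ true at the crossing $uv$ and $\pi_2(v)$ true at the crossing $uw$. Both crossings are then corners, and $\pi_1,\pi_4$ let us choose the two signs of $u$ freely.

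So all signs at vertices of degree three are free, and we choose them to satisfy (R3). Traverse each path between such vertices from both ends towards an inner edge. On reaching a vertex of degree two, fix its sign at the corner behind it if that sign is still free. On one side of that corner, nearby points of its line are exposed. Pin one of them. Its sign at the corner ahead is free, and we choose it to satisfy (R2).

*The unused sensors.* These must also be exposed. Let each unused node choose one outgoing edge of the architecture, and let each unused gate compute the OR of its chosen incoming edges. Following chosen edges leads from any unused sensor to a first used gate $z$.

The formulas above have at most three leaves. Hence there is an open wedge in $\Sigma$ on which flipping $z$ changes an output. Take a circle large enough to meet all these wedges and to enclose all corners and pins. For each $z$, choose an arc of the circle within its wedge that meets no used line.

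Give the unused sensors leading to $z$ tangent lines at points of this arc, with all points of tangency distinct. Each fires on the side away from the circle. Modify $z$ so that, if a chosen edge from an unused node fires, it takes the value opposite to its value on the arc. Large weights accomplish this. Nothing changes inside the circle, and each point of tangency is exposed. We have a scene that carries $F$. □

### 4.7 Completing the Proofs

*Proof of Theorem 2.* We first show that
$$\omega(A)\le\big(\mathrm{tw}(G(A))+1\big)\,\mu(A).\tag{4}$$
Call $v$ *dominant* if $d_v>\sum_{u\in N(v)}d_u$. No two dominant sensors are neighbours. In an optimal tree-decomposition of $G(A)$, replace each non-dominant sensor by its own weights, and each dominant sensor by the weights of its neighbours. Each replacement has at most $\mu(A)$ elements. Then, for each weight of a dominant $v$, form a leaf bag holding that weight and the weights of $N(v)$, and attach it to a bag that contained $v$. The result is a tree-decomposition of $\Gamma(A)$, which proves (4).

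Given $k$, let $t$ be the tree-width required by Lemma 1, and suppose that $A$ carries no graph of tree-width at least $t$. Lemma 3 bounds $\mu(A)$ in terms of $t$. Lemma 4 bounds every $|U_o|$. Lemma 5 then bounds $\mathrm{tw}(G(A))$, and (4) bounds $\omega(A)$.

Take $w$ above this bound. If $\omega(A)\ge w$, then $A$ carries a graph to which Lemma 1 applies, and Lemma 2 completes the reduction. The work consists of sorting the lists and doing a constant amount of arithmetic per entry. □

*Proof of Theorem 3.* The bounded case is Theorem 1.

Suppose that $\omega$ is unbounded. A scene carrying a graph is a finite rational object, and its defining conditions can be checked. Given $k$, search through the members of $\mathcal A$ and their scenes until one carries a graph containing the subdivided rhombus of Lemma 1. The search ends, by the proof of Theorem 2. Its length and the size of the architecture found depend only on $k$, and the constants of Lemma 2 can be computed from the scene. We therefore have a parameterized reduction from $k$-Clique. □

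*Proof of the Corollary.* With one output, $\Gamma(A)$ is complete multipartite, so its tree-width is $\sum_v d_v-\max_v d_v$. This proves the first part.

In the second part, each cone has boundedly many nodes, and each node is in boundedly many cones. Two cones meet exactly when they share a sensor. Replacing outputs in bags by their sensors, or sensors by their outputs, shows that the SCI graph has bounded tree-width exactly when $G(A)$ does. Since fan-in is bounded, this happens exactly when $\omega$ is bounded.

If it is unbounded, Theorem 3 excludes a polynomial algorithm. If it is bounded, find a tree-decomposition of the SCI graph in polynomial time [ACP87], and replace each output by its cone. Each bag now has boundedly many nodes. A gate has boundedly many possible functions and a sensor has polynomially many behaviours, so dynamic programming takes polynomial time. □

## 5 Conclusions

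For the networks considered here, and assuming $\mathrm{FPT}\neq\mathrm W[1]$, there is one design constraint that keeps the exponent of loading bounded: the first-layer weights must interact along a graph of bounded tree-width. The upper layers matter only through which sensors they bring together at an output. More powerful nodes there do not help. The converse half of Lemma 2 remains valid if gates may compute arbitrary Boolean functions and every sensor may read every post.

The result does not determine the exact exponent for a given network, and the factor $f(|A|)$ in Theorem 1 can be large. The hardness proof uses rational stimuli and, when there are several outputs, don't cares. We leave open the classification for binary stimuli, for fully specified responses, for one-input sensors, and for nodes that read both posts and other nodes.
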